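# Breakdown of Regression Estimators over Fixed Families of Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression equivariant estimator of $p$ parameters tolerates at most $(n-p)/2$ arbitrary outliers among $n$ observations. We determine what can be tolerated when the outliers are chosen, with full knowledge of a random sample, from a family fixed beforehand.

At the Gaussian model, error-free data included, a regression and scale equivariant estimator can tolerate $m\ge1$ outliers from every semialgebraic family of dimension $d\ge1$ exactly when $m\le (n-p)/2$ or $d\le\alpha$, where $\alpha=\min(n-2m,\,n-m-p)$. We also find which of these guarantees can hold together. For families with $N$ members, $m>(n-p)/2$ and $\alpha\ge1$, the minimax error grows as $N^{1/\alpha}$. When $p/n\to\delta\in(0,1)$, the threshold for bounded error under gross-error contamination of the Gaussian model is $\min(1/2,\,1-\delta)$. The upper bounds are attained by least squares on a selected subset, found by exhaustive search.

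## 1. Introduction

Consider observations $z_i=(x_i^T,y_i)$ following the linear model

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,$$

with $\beta\in\mathbb R^p$ and $n>p$. Write $D_n=(X,y)$ for the sample. An estimator is a Borel function $b(D_n)$. We call it *equivariant* if $b(X,cy+Xv)=c\,b(X,y)+v$ for all $c\in\mathbb R$ and $v\in\mathbb R^p$ whenever $X$ has rank $p$.

A *pattern* $\xi$ is a set $J$ of indices together with new values for $z_i$, $i\in J$. Its size is $|J|$, and $D_n^\xi$ is the sample after replacement. The estimator breaks down at $D_n$ over a family $\mathcal F$ of patterns if

$$\sup_{\xi\in\mathcal F}\|b(D_n^\xi)-b(D_n)\|=\infty. \tag{1.1}$$

Taking all patterns of size at most $m$ gives the definition of Donoho and Huber (1983). In that case every regression equivariant estimator breaks down once

$$m>(n-p)/2, \tag{1.2}$$

and least trimmed squares reaches this limit at samples in general position [Rousseeuw (1984), Rousseeuw and Leroy (1987)].

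Oldford (1983) showed that a poor estimator can do well by this definition, because a finite supremum may still be enormous. He proposed two remedies: replace infinity by a finite threshold, or fix the samples and contaminations to be examined. He also suggested that reasonable estimators might fail only at rare pairs of sample and contamination, and asked for assessments suited to the common ones.

We give such an assessment. The sample is random, and $\mathcal F$ is fixed before it is drawn. The family may depend on $\beta$, may alter both $x$ and $y$, and is unknown to the estimator. Its worst member is chosen after the sample is seen. The results are governed by

$$\alpha=\min(n-2m,\;n-m-p). \tag{1.3}$$

Theorem 1 treats semialgebraic families of dimension $d\ge1$. At the Gaussian model, with zero error variance allowed, the largest number of outliers that an equivariant estimator can tolerate over all such families is

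$$\max\left\{\left[\frac{n-p}{2}\right],\ \min\left(\left[\frac{n-d}{2}\right],\,n-p-d\right)\right\}, \tag{1.4}$$

where $[\cdot]$ is the integer part. The theorem also determines which guarantees are compatible, and shows that maximal classical breakdown has a cost. For $n=100$ and $p=40$, one estimator tolerates 45 outliers from every ten-dimensional family. Yet any equivariant estimator that tolerates the classical maximum of 30 arbitrary outliers is broken by 31 outliers from some one-dimensional family.

Theorem 2 measures the error itself. Suppose that (1.2) holds and $\alpha\ge1$. At the Gaussian model, the minimax error over families of $N$ patterns lies, for large $N$, between two constant multiples of $N^{1/\alpha}$. Thus every $\alpha$ bits that the contamination knows about the sample double the error. The constants do not deteriorate when $n$, $p$ and $m$ grow in proportion inside this range. As a corollary we find the threshold for the gross-error model of Huber (1964) when $p/n\to\delta$.

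Oldford's first remedy has been developed for M-estimators by Ke and Avella Medina (2026). Gao (2020) found minimax regression rates under gross errors when $p/n$ and the contamination fraction are small. For $p/n\to\delta$, the closest work is that of Donoho and Montanari (2015), who contaminate the responses and locate the variance breakdown of Huber's estimator. At $\delta=1/2$ it occurs at about 19% contamination. There (1.2) gives 25%, and our threshold is 50%.

Differences between contamination that can and cannot see the sample have been studied by Canonne et al. (2023) and Blanc and Valiant (2024). Restricting an adversary to a limited list of actions is an idea from coding theory [Langberg (2008)]. The bound $m<n-p$ has a counterpart in the recovery of random sparse signals [Wu and Verdú (2012)]. We know of no earlier form of (1.4) or of the rate $N^{1/\alpha}$.

## 2. The Estimator

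Fix $m\ge1$ with $\alpha\ge1$, so that $n\ge3$, and put $h=n-m$. For a set $H$ of indices, let

(i) $X_H$ and $y_H$ be the corresponding rows of the sample, after any replacement,

(ii) $G_H=X_H^TX_H$,

(iii) $b_H$ be the least squares estimate from $H$, and $s_H=\|y_H-X_Hb_H\|$,

(iv) $\Delta_H=\min\{|\det X_S| : S\subset H,\ |S|=p\}\big/\sqrt{\det G_H}$, with $\Delta_H=0$ if $G_H$ is singular.

By the Cauchy–Binet formula, $|\det X_S|\le\sqrt{\det G_H}$, so $0\le\Delta_H\le1$. Determinant ratios of this kind are familiar as deletion diagnostics [Andrews and Pregibon (1978)].

Least trimmed squares minimizes $s_H$ over $|H|=h$. Under (1.2) it is defeated by $m$ outliers at one point, since a hyperplane through that point and $p-1$ others fits at least $h$ observations exactly. We therefore penalize degenerate subsets. Put

$$\rho(H)=s_H\exp\left(\frac n\alpha\,\Delta_H^{-1/n}\right), \tag{2.1}$$

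with $\rho(H)=\infty$ if $\Delta_H=0$. The estimator $b_m^*$ is $b_H$ for the set $H$ of size $h$ that minimizes $\rho$. In case of ties we average the estimates. If every $\rho(H)$ is infinite we use least squares on the whole sample. This estimator is equivariant, and it is also equivariant under non-singular linear transformations of the $x_i$.

The following assumptions on the uncontaminated sample will be used.

A1. The $z_i$ are independent, and $P(x_i^Tu=0)=0$ for every $u\ne0$.

A2. The $z_i$ are identically distributed and $E\,x_ix_i^T=I$.

A3. For some $L\ge1$, $\;P(|y_i-x_i^Tv|\le r\|v-\beta\|)\le Lr$ for all $v\ne\beta$ and $r>0$.

The identity matrix in A2 is a normalization. For a general second moment matrix $\Sigma$, the bounds for $b_m^*$ hold with $\|\Sigma^{1/2}\cdot\|$ as the norm. A3 is a small-ball condition like that of Mourtada (2022). Letting $v\to\infty$ along a ray shows that it implies

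$$P(|x_i^Tu|\le r)\le Lr\qquad\text{for }\|u\|=1. \tag{2.2}$$

In the *Gaussian model*, $x_i\sim N(0,I)$ and $e_i\sim N(0,\sigma^2)$ are all independent. It satisfies A1–A3 with $L=1$.

## 3. Families of Finite Dimension

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. An *$(\ell,d)$-family* consists of patterns of size at most $\ell$ such that, for each $J$, the permitted values form a semialgebraic set of dimension at most $d$. Outliers whose coordinates are rational functions of $d$ free parameters are an example.

An estimator *withstands* $(\ell,d)$ if, for each $(\ell,d)$-family, (1.1) has probability zero under the Gaussian model for every $\beta$ and every $\sigma\ge0$. The case $\sigma=0$ is that of the exact fit property. Its role is examined after the proof.

**Theorem 1**: Let $1\le\ell\le m$ and $d\ge1$, and consider the condition

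$$\ell+m\le n-p\qquad\text{or}\qquad d\le\min(n-m-\ell,\;n-m-p). \tag{3.1}$$

(a) If $\alpha\ge1$ and (3.1) holds, then $b_m^*$ withstands $(\ell,d)$. The conclusion holds under any distribution satisfying A1.

(b) If an equivariant estimator withstands both $(m,1)$ and $(\ell,d)$, then $\alpha\ge1$ and (3.1) holds.

Taking $\ell=m$ gives (1.4). More generally, given an equivariant estimator that withstands $(1,1)$, let $m$ be the largest integer for which it withstands $(m,1)$. Then $b_m^*$ withstands every pair that the given estimator does.

We need a real form of Noether normalization. Its proof uses three facts from Bochnak, Coste and Roy (1998, Sections 2.8 and 2.9). Semialgebraic maps do not increase dimension. For a non-empty semialgebraic set $Z$, $\dim(\overline Z\setminus Z)<\dim Z$. Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds.

**Lemma 1**: Let $\mathcal B\subset\mathbb R^p$ be semialgebraic of dimension at most $d$, and let $X_V$ have $d$ rows satisfying A1. With probability one there is a finite $C$ such that

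$$\|v\|\le C(1+\|X_Vv\|)\qquad\text{for all }v\in\mathcal B.$$

**Proof**: Let $Z$ be the set of limits of $v/\|v\|$ as $\|v\|\to\infty$ in $\mathcal B$. The map $v\mapsto v/\sqrt{1+\|v\|^2}$ sends $\mathcal B$ into the open unit ball, and $Z$ is the intersection of the unit sphere with the closure of the image. Hence $Z$ is semialgebraic and $\dim Z\le d-1$.

Decompose $Z$ into connected analytic manifolds and choose a point on each. With probability one the first row $x$ of $X_V$ is orthogonal to none of these points. The zeros of $u\mapsto x^Tu$ then have empty interior in each manifold, so $Z\cap x^\perp$ is empty or has smaller dimension than $Z$. Repeating this with the other rows shows that, with probability one, $X_Vu\ne0$ for all $u\in Z$.

If no $C$ existed, there would be $v_j\in\mathcal B$ with $\|v_j\|>j(1+\|X_Vv_j\|)$. A limit point of $v_j/\|v_j\|$ would lie in $Z$ and in the kernel of $X_V$, which is impossible. ∎

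**Proof of Theorem 1(a)**: There are finitely many index sets, so we may fix the replaced set $J$. With probability one, every $p$ of the original $x_i$ are linearly independent. Some set of $h$ indices avoids $J$, and its value of $\rho$ is a finite number $R$ that does not depend on the pattern. Since $e^t\ge t^n/n!$ for $t\ge0$, every minimizer $H$ satisfies

$$s_H\le s_H/\Delta_H\le n!\,R. \tag{3.2}$$

It is enough to fix $H$ and bound $b_H$ over the patterns for which $\Delta_H>0$ and (3.2) holds. The set $H$ contains at least $n-m-\ell$ unreplaced observations. Write $r=y_H-X_Hb_H$.

If $\ell+m\le n-p$, choose a set $S$ of $p$ of them. Then $b_H=X_S^{-1}(y_S-r_S)$ is bounded.

Otherwise, (3.1) allows us to choose $V\subset H\setminus J$ with $|V|=d$, and then $S\subset H\setminus V$ with $|S|=p$. Condition on the original observations outside $V$. As the pattern varies with $X_S$ invertible, the vector $b_S=X_S^{-1}y_S$ and the columns of $X_S^{-1}$ range over a semialgebraic set $\mathcal B$ of dimension at most $d$. This set does not depend on the observations in $V$, so Lemma 1 applies. Its conclusion is a semialgebraic, hence measurable, condition on the whole sample. Below, the $C_i$ do not depend on the pattern.

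By Cramer's rule, each entry of $X_VX_S^{-1}$ is, up to sign, a ratio of two $p\times p$ minors of $X_H$. It is therefore at most $1/\Delta_H$ in absolute value. Lemma 1, applied to the columns of $X_S^{-1}$, gives $\|X_S^{-1}\|\le C_1/\Delta_H$. Hence

$$\|b_S-b_H\|=\|X_S^{-1}r_S\|\le C_1s_H/\Delta_H.$$

Also $X_Vb_S=y_V-r_V+X_VX_S^{-1}r_S$. Lemma 1, applied to $b_S$, now gives $\|b_S\|\le C_2(1+s_H/\Delta_H)$. By (3.2), $b_H$ is bounded. ∎

**Proof of Theorem 1(b)**: We first prove the following claim.

*Let $1\le m\le n-p$, and suppose that $a=n-m-\ell$ satisfies $0\le a\le p-1$. Put $\gamma=\min(a,\,n-m-p)$. An equivariant estimator $b$ that withstands $(m,1)$ does not withstand $(\ell,\gamma+1)$.*

Partition the indices into sets $A$, $J$, $B$ of sizes $a$, $\ell$, $m$, and list responses in that order. For fixed $(X_B,w)$, the replacements $(X_B,tw)$, $t\in\mathbb R$, form an $(m,1)$-family. At $\beta=0$ and $\sigma=0$ the resulting estimate is $t\,b(X,(0,0,w))$, which must be bounded in $t$. By Fubini's theorem,

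$$b(X,(0,0,w))=0\qquad\text{for almost every }(X,w). \tag{3.3}$$

Fix a matrix $X_J$ of full rank for which (3.3) holds for almost every $(X_A,X_B,w)$. Its kernel has dimension $\max(p-\ell,0)=a-\gamma$. Choose a subspace $W\subset\mathbb R^p$ of dimension $a+1$ containing this kernel. The replacements

$$(X_J,\,X_Jv),\qquad v\in W, \tag{3.4}$$

form an $(\ell,\gamma+1)$-family.

Now draw the sample with $\beta=0$ and $\sigma=1$. With probability one $X_A$ maps $W$ onto $\mathbb R^a$, so $\{v\in W: X_Av=y_A\}$ is a line. For each positive integer $j$ choose $v_j$ on this line, measurably in $(X_A,y_A)$, with $\|v_j\|\ge j$. Use the pattern (3.4) with $v=v_j$.

After $Xv_j$ is subtracted, the responses are $(0,0,w)$ with $w=y_B-X_Bv_j$. The triple $(X_A,X_B,w)$ has a density. By (3.3) and equivariance, the estimate equals $v_j$ with probability one. This holds for every $j$, which proves the claim.

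Now let $b$ be as in the theorem. If $m\ge n-p$, the claim with $n-p$ and $1$ in place of $m$ and $\ell$ shows that $b$ does not withstand $(1,1)$. If $m<n-p$ and $2m\ge n$, the claim with $n-m\le m$ in place of $\ell$ shows that $b$ does not withstand $(n-m,1)$. Both are contradictions, so $\alpha\ge1$. Finally, if (3.1) fails, then $1\le a\le p-1$ and $d\ge\gamma+1$, and the claim gives a contradiction again. ∎

**Remark**: If $b$ is assumed to withstand $(m,1)$ only for $\sigma>0$, the claim holds with $\gamma+2$ in place of $\gamma+1$.

To see this, note that scale equivariance replaces (3.3) by $b(X,(te_A,te_J,w))\to0$ as $t\to0$, for almost every $(X,e_A,e_J,w)$. Fix $(X_J,e_J)$ by Fubini's theorem, and permit the responses $X_Jv+te_J$. Draw an auxiliary Gaussian vector $e_A$. Choose $v_{j,t}\in W$ with $X_Av_{j,t}=y_A-te_A$ and $v_{j,t}\to v_j$ as $t\to0$. The law of $(X_A,X_B,e_A,\,y_B-X_Bv_{j,t})$ converges in total variation to a law with a density. Hence the estimate tends to $v_j$ in probability, and its supremum over the family is again infinite almost surely.

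The conflict with classical breakdown therefore does not depend on error-free data.

## 4. Finite Families

We next bound the size of the error. Contamination that depends on the sample only through a message of $q$ bits is a choice from at most $2^q$ patterns. The case of one pattern covers outliers independent of the retained observations.

**Theorem 2**: Let $m\ge1$ and $\alpha\ge1$.

(a) Assume A1–A3, and let $\mathcal F$ consist of $N$ patterns of size at most $m$. For all $\sigma,k>0$ and $\theta\ge1$,

$$P\Big(\max_{\xi\in\mathcal F}\|b_m^*(D_n^\xi)-\beta\|>k\sigma\Big)\le P\Big(\sum_ie_i^2>\theta n\sigma^2\Big)+\theta^{-n/2}+N\Big(\frac Kk\Big)^\alpha, \tag{4.1}$$

where $K=\exp(40L\theta n/\alpha)$.

(b) There is an absolute constant $c$ with the following property. Suppose that $\nu=p-(n-2m)\ge1$ and $N\ge e^{cn}$. For every estimator $b$, equivariant or not, there are a $\beta$ and a family $\mathcal F$ of at most $N$ patterns of size $m$ such that, under the Gaussian model with $\sigma=1$,

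$$P\Big(\max_{\xi\in\mathcal F}\|b(D_n^\xi)-\beta\|>e^{-cn/\alpha}\sqrt{\nu/n}\;N^{1/\alpha}\Big)\ge\frac13. \tag{4.2}$$

The condition $\nu\ge1$ is (1.2). At the Gaussian model, $\theta=10$ and $k=K(10N)^{1/\alpha}$ make the right side of (4.1) less than $1/4$. The two parts thus agree up to a factor free of $N$. That factor stays bounded as $n\to\infty$ if $\alpha/n$ and $\nu/n$ stay away from zero.

Part (a) rests on two lemmas. The first says that a non-degenerate subset is unlikely to fit a distant hyperplane well.

**Lemma 2**: Assume A1 and A3. Fix a pattern of size at most $m$ and a set $H$ of size $h$. For all $s,\eta,r>0$,

$$P\big(s_H\le s,\ \Delta_H\ge\eta,\ \|b_H-\beta\|>r\big)\le\frac2\eta\left(\frac{3Ls}{r\sqrt\alpha}\right)^\alpha.$$

**Proof**: By (1.3) we can choose a set $V$ of $\alpha$ unreplaced indices in $H$, and a set $S$ of $p$ indices in $H\setminus V$. Put $\tau=s/\sqrt\alpha$ and

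$$T=\frac{|\det X_S|}{(2\pi\tau^2)^{p/2}}\int_{\|v-\beta\|>r}\exp\left(-\frac{\|y_H-X_Hv\|^2}{2\tau^2}\right)dv,$$

with $T=0$ if $X_S$ is singular. For $i\in V$ and $\|v-\beta\|>r$, A3 gives

$$E\exp\left(-\frac{(y_i-x_i^Tv)^2}{2\tau^2}\right)\le\int_0^\infty\frac{Lt}{r}\,\frac t{\tau^2}\,e^{-t^2/2\tau^2}dt=\sqrt{\frac\pi2}\,\frac{L\tau}r.$$

In the exponent of $T$ keep only the rows in $S\cup V$, and condition on the rows in $S$. Those rows, with the factor in front, contribute a probability density in $v$. The rows in $V$ are independent of them and of each other. Hence

$$ET\le\big(\sqrt{\pi/2}\,L\tau/r\big)^\alpha.$$

On the event in the lemma, the region of integration contains the half-space $(v-b_H)^T(b_H-\beta)\ge0$. Since $\|y_H-X_Hv\|^2=s_H^2+(v-b_H)^TG_H(v-b_H)$, on that event

$$T\ge\frac12\,\frac{|\det X_S|}{\sqrt{\det G_H}}\,e^{-s_H^2/2\tau^2}\ge\frac\eta2\,e^{-\alpha/2}.$$

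Markov's inequality and $\sqrt{\pi e/2}<3$ complete the proof. ∎

**Lemma 3**: Assume A1–A3, and let $\Delta$ be $\Delta_H$ for the whole uncontaminated sample. For each set $S$ of $p$ rows of that sample,

$$E|\det X_S|^{-2/3}\le(3L^{2/3})^p\,(p!)^{-1/3}. \tag{4.3}$$

Moreover $E\Delta^{-1/2}\le(6\sqrt L)^n$.

**Proof**: By (2.2), $E|x_i^Tu|^{-2/3}\le3L^{2/3}$ for unit vectors $u$. Gram–Schmidt orthogonalization gives $|\det X_S|=t_p\cdots t_1$, where $t_j$ is the length of the projection of a row on the $j$-dimensional orthogonal complement of the preceding rows. Given those rows, $t_j^2/j$ is an average of $j$ terms $(x_i^Tu)^2$ with $\|u\|=1$. By convexity of $t\mapsto t^{-1/3}$, the conditional mean of $t_j^{-2/3}$ is at most $3L^{2/3}j^{-1/3}$. This proves (4.3).

By A2, $E(\det X_S)^2=p!$, and so $E\det X^TX=\binom np p!$. Summing over $S$ and using Hölder's inequality,

$$E\Delta^{-1/2}\le\sum_S\big(E\det X^TX\big)^{1/4}\big(E|\det X_S|^{-2/3}\big)^{3/4}\le\binom np^{5/4}3^{3p/4}L^{p/2}.$$

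This is at most $(6\sqrt L)^n$, because $2^{5/4}3^{3/4}<6$. ∎

**Proof of Theorem 2(a)**: Let $\Omega$ be the event that $\sum e_i^2\le\theta n\sigma^2$ and $\Delta^{-1/n}\le36L\theta$. By Lemma 3, its complement has probability at most the sum of the first two terms of (4.1). This event concerns the uncontaminated sample alone, so it serves for all patterns at once.

Put $\lambda=L\theta n/\alpha\ge1$. Each pattern leaves some $h$ observations unreplaced. On $\Omega$ their residual norm is at most $\sigma\sqrt{\theta n}$, and their determinant ratio is at least $\Delta$. Every minimizer therefore satisfies

$$\rho(H)\le R=\sigma\sqrt{\theta n}\,e^{36\lambda}.$$

Fix a pattern and a set $H$. If $\rho(H)\le R$ and $j\le\Delta_H^{-1/n}<j+1$, then $s_H\le Re^{-jn/\alpha}$ and $\Delta_H\ge(j+1)^{-n}$. By Lemma 2,

$$P\big(\rho(H)\le R,\ \|b_H-\beta\|>k\sigma\big)\le2\left(\frac{3LR}{k\sigma\sqrt\alpha}\right)^\alpha\sum_{j\ge1}\big((j+1)e^{-j}\big)^n.$$

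The sum is at most $\sum_{j\ge1}(2/e)^{3j}<1$.

If $\|b_m^*-\beta\|>k\sigma$, the same is true of $b_H$ for some minimizer $H$. There are $N$ patterns and at most $2^n$ sets $H$. Since $2^{(n+1)/\alpha}\le e^\lambda$ and $3L\sqrt{\theta n/\alpha}\le3\lambda\le e^{2\lambda}$, the total is at most $N(e^{39\lambda}/k)^\alpha$. ∎

**Proof of Theorem 2(b)**: We combine two standard devices, resampling from a posterior distribution and random coding.

Put $a=n-2m$, so that $\nu=p-a$ and

$$\alpha=a+\min(m,p)-p. \tag{4.4}$$

Partition the indices into $A$, $B_1$, $B_2$ of sizes $a$, $m$, $m$. Let $t\ge1$, to be chosen below, and put $\tau=t/\sqrt n$ and $k=\tau\sqrt\nu/50$.

Draw $\beta_1\sim N(0,\tau^2I)$, and draw the observations $z_A$ from the model with parameter $\beta_1$. Draw $\beta_2$ from the posterior distribution given $z_A$, conditionally independently of $\beta_1$. For $j=1,2$, draw $z_{B_j}$ from the model with parameter $\beta_j$. Given $\beta_j$, the observations in $A\cup B_j$ are then a sample from the model with that parameter.

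The projections of $\beta_1$ and $\beta_2$ on the kernel of $X_A$ are independent Gaussian vectors with variance $\tau^2$ in each of $\nu$ directions. The Chernoff bound gives $P(\chi^2_\nu\le\eta\nu)\le\sqrt{e\eta}$ for $\eta<1/e$. Taking $\eta=0.0008$, we obtain $P(\|\beta_1-\beta_2\|>2k)\ge0.95$.

Apply $b$ to all $n$ observations. For one of the two values of $j$, we have $P(\|b-\beta_j\|>k)\ge0.475$. The construction is symmetric, so suppose that $j=1$. Call this event $F$, and write $B=B_2$.

Let $Q$ be the marginal law of $z_B$, and let $\omega=(\beta_1,z_A,z_{B_1})$. For $U=A$, $B$ or $A\cup B$, the vector $y_U$ given $X_U$ is centered Gaussian with covariance $\Gamma_U=I+\tau^2X_UX_U^T$. Write $f_U$ for its density. The conditional law of $z_B$ given $\omega$ depends only on $z_A$, and its density with respect to $Q$ is

$$\Lambda=\frac{f_{A\cup B}}{f_Af_B}\le\left(\frac{\det\Gamma_A\,\det\Gamma_B}{\det\Gamma_{A\cup B}}\right)^{1/2}\exp\left(\frac{y_A^T\Gamma_A^{-1}y_A+y_B^T\Gamma_B^{-1}y_B}2\right).$$

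The sum of the two quadratic forms has mean $a+m\le n$. Expansion in minors gives

$$E\det\Gamma_U=\sum_j\binom{|U|}j\binom pj\,j!\,\tau^{2j}\le2^p\,t^{2\min(|U|,p)}.$$

For a fixed $S\subset A\cup B$ of size $p$, the inequality $n^p/p!\le e^n$ gives

$$\det\Gamma_{A\cup B}\ge\tau^{2p}(\det X_S)^2\ge t^{2p}e^{-n}(\det X_S)^2/p!.$$

Apply Markov's inequality at level $0.01$ to four quantities: the sum of the quadratic forms, $\det\Gamma_A$, $\det\Gamma_B$, and $|\det X_S|^{-2/3}$, using (4.3) for the last. By (4.4), there is an absolute constant $c_1$ such that

$$P(\Lambda\le M)\ge0.96,\qquad M=e^{c_1n}t^\alpha.$$

Let $g(\omega)$ be the $Q$-probability of the values $z_B$ for which $F$ occurs. Then $P(F,\ \Lambda\le M\mid\omega)\le\min(1,Mg(\omega))$, and hence $E\min(1,Mg)\ge0.435$.

Choose $t$ so that $N=3M$. This gives $t\ge1$ if $c\ge c_1+2$. Form $\mathcal F$ from $N$ independent draws from $Q$, independent also of $\omega$, each replacing the observations in $B$. The probability that some member produces an error greater than $k$ is

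$$E\big[1-(1-g)^N\big]\ge E\big[1-e^{-3Mg}\big]\ge(1-e^{-3})\,E\min(1,Mg)>\tfrac13.$$

The same bound therefore holds for some fixed $\beta_1$ and some fixed $\mathcal F$. Finally,

$$k=\frac1{50}\sqrt{\frac\nu n}\left(\frac N{3e^{c_1n}}\right)^{1/\alpha},$$

and $\alpha\le n$, so (4.2) holds with $c=c_1+6$. ∎

**Corollary**: Let $p/n\to\delta\in(0,1)$. Suppose that the uncontaminated law $P$ satisfies A1–A3 with a fixed $L$, and that its errors have a fixed distribution with finite second moment. Let the data be independent draws from any law $P'$ within total variation distance $\epsilon$ of $P$.

(a) If $\epsilon<\min(1/2,\,1-\delta)$, there are a constant $k$ and a choice of $m$ for which the probability that $\|b_m^*-\beta\|>k$ tends to zero, uniformly in $\beta$ and $P'$.

(b) If $\epsilon>\min(1/2,\,1-\delta)$, no estimator has this property at the Gaussian model, even when $P'$ is restricted to the gross-error form $(1-\epsilon)P+\epsilon P''$.

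**Proof**: For (a), take $m=[\epsilon_1n]$ with $\epsilon<\epsilon_1<\min(1/2,1-\delta)$. Then $n/\alpha$ is bounded.

By maximal coupling, a sample from $P'$ arises from a sample from $P$ by replacing some $z_i$ with $z_i'$. Here the $z_i'$ are drawn in advance, independently of the $z_i$, from the normalized positive part of $P'-P$. The choice of indices depends on the sample, but their number is at most $m$ with probability tending to one. Given the $z_i'$, there are at most $2^n$ patterns. Apply (4.1) with $\sigma^2>Ee_i^2$, $\theta=2$ and $k=4^{n/\alpha}K$. All three terms tend to zero.

For (b), if $\epsilon\ge1/2$, an equal mixture of two models with arbitrarily distant parameters is a contamination of each. If $\epsilon>1-\delta$, let $P''$ be the point mass at the origin. With probability tending to one, fewer than $p$ observations are non-zero. Under the prior $N(0,\tau^2I)$ the posterior is then Gaussian with variance $\tau^2$ in some direction, and $\tau$ is arbitrary. ∎

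## 5. Discussion

Suppose that $m$ is past the classical limit (1.2) but below both $n/2$ and $n-p$. Then harmful contamination exists at almost every sample, but against $b_m^*$ it must be fitted closely to that sample. Breaking $b_m^*$ requires at least $\alpha+1$ adjustable parameters. At samples in the event $\Omega$ of Section 4, a pattern chosen in advance causes an error above $k\sigma$ with probability at most $(K/k)^\alpha$, and Theorem 2(b) shows that this exponent cannot be improved. In this sense the dangerous pairs are rare, as Oldford suggested they might be.

The same is not true of equivariant estimators with maximal classical breakdown. By Theorem 1, protection against $\ell$ arbitrary outliers and against $m\ge\ell$ outliers from one-dimensional families requires $\ell+m\le n-p$. Along this boundary, each outlier gained in the first sense is lost in the second. Maximizing the classical breakdown point thus chooses one end of a trade-off, and the choice matters when $p$ is an appreciable fraction of $n$.

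We do not propose $b_m^*$ for routine use. It is defined by a search over all subsets, and we have not studied its efficiency at uncontaminated data. The constant $K$ does not grow with the dimension when $n/\alpha$ is bounded, but it is numerically very large, and we do not claim that its dependence on $n/\alpha$ is best possible. We leave open the exact minimax error below the threshold of the Corollary, and how closely an easily computed estimator can approach that threshold.

## References

Andrews, D.F. and D. Pregibon (1978), "Finding the Outliers that Matter", *Journal of the Royal Statistical Society B, 40*, pp. 85-93.

Blanc, G. and G. Valiant (2024), "Adaptive and Oblivious Statistical Adversaries are Equivalent", arXiv:2410.13548.

Bochnak, J., M. Coste and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer: Berlin.

Canonne, C.L., S.B. Hopkins, J. Li, A. Liu and S. Narayanan (2023), "The Full Landscape of Robust Mean Testing: Sharp Separations between Oblivious and Adaptive Contamination", *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

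Donoho, D.L. and P.J. Huber (1983), "The Notion of Breakdown Point", *A Festschrift for Erich L. Lehmann*, Wadsworth, pp. 157-184.

Donoho, D.L. and A. Montanari (2015), "Variance Breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$", arXiv:1503.02106.

Gao, C. (2020), "Robust Regression via Multivariate Regression Depth", *Bernoulli, 26*, pp. 1139-1170.

Huber, P.J. (1964), "Robust Estimation of a Location Parameter", *Annals of Mathematical Statistics, 35*, pp. 73-101.

Ke, T. and M. Avella Medina (2026), "The Threshold Breakdown Point", arXiv:2605.04317.

Langberg, M. (2008), "Oblivious Communication Channels and Their Capacity", *IEEE Transactions on Information Theory, 54*, pp. 424-429.

Mourtada, J. (2022), "Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices", *Annals of Statistics, 50*, pp. 2157-2178.

Oldford, R.W. (1983), "A Note on High Breakdown Regression Estimators", Technical Report No. 39, Center for Computational Research in Economics and Management Science, Massachusetts Institute of Technology.

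Rousseeuw, P.J. (1984), "Least Median of Squares Regression", *Journal of the American Statistical Association, 79*, pp. 871-880.

Rousseeuw, P.J. and A.M. Leroy (1987), *Robust Regression and Outlier Detection*, Wiley: New York.

Wu, Y. and S. Verdú (2012), "Optimal Phase Transitions in Compressed Sensing", *IEEE Transactions on Information Theory, 58*, pp. 6241-6263.
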